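\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{oss}[defn]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}

\title{\bf A tournament restart procedure for combinatorial optimization and its minimax optimality up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study procedures that share computation among independent executions of a meta-heuristic algorithm and observe only their best-so-far values. Let $L$ be the least expected time to find the optimum when the law of the executions is known. Let $\kappa\in[1,\infty]$ be the largest factor by which an execution can be more likely to reach a given value by a given time than another one of the same age that is currently at least as good. We prove that, when the law is unknown, the best expected time that can be guaranteed in terms of $\kappa$ and $L$ is
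$$\inf_{k=0,1,2,\dots}\ \kappa^{k/2}L^{1+1/(k+1)},$$
up to powers of $\log L$, uniformly in $\kappa$. To the same accuracy, this is $L\exp\sqrt{2\ln\kappa\,\ln L}$ for every fixed finite $\kappa$. The bound is attained by one procedure, made of tournaments with growing elimination rates, which needs neither $\kappa$, nor $L$, nor the optimal value. The worst-case lower bound holds for all adaptive procedures in this model. The two bounds also match, up to powers of $\log L$ in the exponent, for the failure probability at every computation budget.
\end{abstract}

\section{Introduction}

In a combinatorial optimization problem one looks for the minimum $f_m$ of a fitness function $f$ on a finite set. Large instances are usually attacked with a stochastic meta-heuristic algorithm (MHA), such as simulated annealing or ant colony optimization. An execution of a MHA may stay far from the optimum for a very long time, so it is common to perform many independent executions, or \emph{replications}. One must then decide how many to start and which ones to continue.

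The classical answer is to restart at prescribed times. Luby, Sinclair and Zuckerman \cite{LSZ} proved that a constant restart time is optimal when nothing but success is observed, and gave a universal sequence of restart times that loses only a logarithmic factor against it. Palmigiani and Sebastiani \cite{PS} pointed out that in optimization even success is not observed, because $f_m$ is unknown. Their restart procedure (RP) builds a matrix of best-so-far values by adding replications or extending the existing ones, and uses the smallest entry in place of $f_m$. Under conditions on the failure probability, they proved that its estimate of the restart time converges to the minimizer of a bound on the expected optimization time. They did not obtain a bound on its efficiency.

A procedure that sees this matrix can do much more than tune a restart time, since it can treat good and bad replications differently. Restart policies that use observations were studied in \cite{Kautz}. Streeter \cite{Streeter} characterized the optimal one for a known law, and examined experimentally how close model-free methods come to it. Such methods include bet-and-run \cite{FM}, \cite{FKW}, which selects among the replications once, and successive halving and Hyperband \cite{KKS}, \cite{JT}, \cite{Hyperband}, which select repeatedly. Their analyses concern particular functions \cite{LSWZ}, or are expressed through gaps and convergence rates. The multi-start strategy of \cite{GK} has a quadratic guarantee with respect to a replication started near the optimum.

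The closest result to ours that we know is due to Dughmi, Haghifam and Kalayci \cite{DHK}. In their model each candidate receives one score and may then be verified at a known cost. They come within a constant factor of the optimal informed policy if the success probability is monotone in the score, and they show that some such assumption is needed. A replication of a MHA, however, receives a new score at every iteration, and the current leader need not be the most promising one. Repeated selection can compound this error. We determine the cost of doing without the law in this situation.

Let $Y_i(t)\ge f_m$ be the best value found by replication $i$ within $t$ iterations; we call $t$ its \emph{age}. The $Y_i$ are independent copies of a nonincreasing process $Y$ with finitely many values, which need not be Markov. At each step, a \emph{procedure} advances one replication, new or old, by one iteration and observes its value. The choice may depend on all previous observations and on an independent random seed. Replications cannot be copied or modified. Let $T$ be the number of steps until $f_m$ is first observed. For a given law of $Y$, put
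$$L:=\inf \EE[T],$$
where the infimum is over all procedures, including those designed for that law. We assume $L<\infty$.

A \emph{history} of length $s$ is a value $h$ of $(Y(1),\dots,Y(s))$ having positive probability, and $y(h)$ is its last entry.

\begin{defn}
The \emph{deception} $\kappa$ of $Y$ is the least number $\kappa\ge1$ such that
\begin{equation}\label{dec}
\PP(Y(t)\le z\mid h')\le\kappa\,\PP(Y(t)\le z\mid h)
\end{equation}
for all $z$, all $1\le s<t$, and all histories $h,h'$ of length $s$ with $y(h)\le y(h')$. If there is no such number, $\kappa=\infty$. We define $\kappa_0\le\kappa$ in the same way, requiring (\ref{dec}) only for $z=f_m$.
\end{defn}

Every MHA has a deception, possibly infinite. A stochastically monotone Markov chain has $\kappa=1$. Unlike monotonicity, bounded deception is stable: if the law is multiplied by a density between $1/c$ and $c$, then $\kappa$ grows by a factor at most $c^4$. Define
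\begin{equation}\label{defR}
R(\kappa,L):=\inf_{k=0,1,2,\dots}\kappa^{k/2}L^{1/(k+1)},\qquad
R_0(\kappa_0,L):=\min\{L,\sqrt{\kappa_0L}\},
\end{equation}
where the term $k=0$ equals $L$ also for $\kappa=\infty$.

We introduce a tournament procedure (TP), which has no parameters and only compares fitness values. We prove that its expected time is at most $L\,R(\kappa,L)$ times a power of $\log L$, and that its failure probability decays exponentially on this time scale (Theorem \ref{upper}). We then prove that, in the worst case over laws with given bounds on $\kappa$ and $L$, no procedure improves this time scale by more than a power of $\log L$ (Theorem \ref{lower}). Thus bounded deception permits time $L^{1+o(1)}$, but for no fixed $\kappa>1$ can a polylogarithmic loss be guaranteed. If only $\kappa_0$ is bounded, the same statements hold with $R_0$ in place of $R$. So the guarantee improves from $L^{3/2}$ to $L^{1+o(1)}$ when (\ref{dec}) holds for the suboptimal values too.

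\section{The procedure}

A \emph{tournament} is specified by integers $b_0,b_1,\dots,b_k\ge2$, with $k\ge0$. Put
$$t_j:=b_0b_1\cdots b_{j-1}\quad(1\le j\le k+1),\qquad H:=t_{k+1},\qquad N:=b_1\cdots b_k=H/b_0 .$$
We call $H$ the \emph{horizon}. The tournament runs $N$ new replications until age $t_1$; they are the entrants of round $1$. For $j=1,\dots,k$, the entrants of round $j$ have age $t_j$ and are divided into consecutive groups of size $b_j$. In each group the lowest value wins, ties being broken uniformly at random. The winners are continued until age $t_{j+1}=b_jt_j$ and become the entrants of round $j+1$. The only entrant of round $k+1$ is the \emph{champion}. Since $H/t_j$ replications reach age $t_j$, the tournament takes at most $(k+1)H$ steps.

For $k=0$ this is one execution of length $H$, and for $k=1$ it is bet-and-run. In general it is a groupwise form of successive halving, with an elimination rate that depends on the round. Growing rates have been used in best-arm identification to reduce the number of rounds \cite{AAAK}.

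For each $m\ge1$ we form a list $\mathcal L_m$ of tournaments with horizon $2^m$.
\begin{enumerate}
\item The \emph{single} tournament: $k=0$ and $b_0=2^m$.
\item For each integer $1\le r<m$, a \emph{two-stage} tournament: $k=1$, $b_0=2^r$ and $b_1=2^{m-r}$.
\item For each integer $1\le r<m$, a \emph{graded} tournament, defined next.
\end{enumerate}
Let
\begin{equation}\label{gamma}
\gamma=\gamma(m,r):=\max_{l=1,2,\dots}\frac2l\Big(r-\frac m{l+1}\Big)>0,
\end{equation}
and $a_i:=\lceil r-i\gamma\rceil$ for $i\ge0$. If $l$ attains the maximum, then $\sum_{i=0}^l(r-i\gamma)=m$. Hence there is a first $k$ with $a_0+\dots+a_k\ge m$, and $k\ge1$. Decrease $a_k$, if necessary, so that this sum equals $m$. The numbers $a_0\ge\dots\ge a_k$ are then positive integers. Set $b_0:=2^r$ and $b_j:=2^{a_{k+1-j}}$ for $1\le j\le k$. The groups grow from round to round, and
\begin{equation}\label{graded}
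2^{(k+1-j)\gamma}\,b_j\le2^{r+1}\qquad(1\le j\le k).
\end{equation}

As in \cite{LSZ} and \cite{Hyperband}, we deal with the unknown scale by sharing time among all scales. A \emph{block of order $m$} executes each tournament of $\mathcal L_m$ once. Let $d_m:=2m^3(m+1)2^m$. The TP is the following; at any time it returns the best solution seen.

\medskip
\noindent
\textbf{for} pairs $(m,i)$ of positive integers, by increasing $i\,d_m$ (ties by increasing $m$) \textbf{do}\\
\hspace*{1.5em}\textbf{for} each tournament in $\mathcal L_m$ \textbf{do}\\
\hspace*{3em}execute it with new replications;\\
\hspace*{1.5em}\textbf{end for}\\
\textbf{end for}
\medskip

The list $\mathcal L_m$ has fewer than $2m$ members, each with $k+1\le m$, so a block takes at most $2m^22^m$ steps. The blocks with $i\,d_m\le n$ therefore take at most
$$\sum_{m\ge1}\frac n{d_m}\,2m^22^m=\sum_{m\ge1}\frac n{m(m+1)}=n$$
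steps. Consequently, after $n$ steps the TP has completed at least $\lfloor n/d_m\rfloor$ blocks of order $m$, for every $m$.

\begin{oss}
A tournament can be executed depth first, keeping only the best entrant so far of each open group. At most $m$ states of the MHA are then stored during a block of order $m$.
\end{oss}

\section{TP convergence}

We first reduce an informed procedure to a stopping rule. This reduction is due to Streeter \cite{Streeter}, following \cite{LSZ}; we include its short proof.

\begin{lemma}\label{stop}
If $x>L$, there is a stopping time $\tau\ge1$ of $Y$ such that $\EE[\tau]<x\,\PP(Y(\tau)=f_m)$.
\end{lemma}

\begin{proof}
Take a procedure with $\EE[T]<x$. Let $\tau_i$ be the age of replication $i$ at time $T$, and $I_i$ the indicator that it is the replication which finds $f_m$. Since $\sum_i\tau_i=T$ and $\sum_iI_i=1$, we have $\EE[\tau_i-xI_i]<0$ for some $i$. Fix the seed and all the other replications so that the conditional expectation is still negative. The event $\{\tau_i>t\}$ now depends only on $Y_i(1),\dots,Y_i(t)$. In particular $\{\tau_i>0\}$ is deterministic, and it holds because $I_i=1$ has positive probability.
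\end{proof}

The next lemma is the main estimate. We follow one replication under the informed rule, even after the tournament has eliminated it, and compare it with the replications that took its place. It is essential that each round costs a factor $\kappa$ and no additional constant factor.

\begin{lemma}\label{key}
Consider a tournament with horizon $H>2L$, and let
$$B:=\max\{b_0,\ \kappa^kb_1,\ \kappa^{k-1}b_2,\ \dots,\ \kappa b_k\},$$
with $B=b_0$ if $k=0$. The probability $\pi$ that the champion has value $f_m$ at age $H$ is at least $1/(5B)$. If $k=1$, the same holds with $\kappa_0$ in place of $\kappa$.
\end{lemma}

\begin{proof}
We may assume $B<\infty$. We regard the whole trajectory of each replication as drawn in advance.

$\mathbf{1.}$ Take $\tau$ from Lemma \ref{stop} with $x=H/2$, and apply it to $Y_1$. With $c:=\EE[\tau]$ and $q:=\PP(Y_1(\tau)=f_m)$, we have $1\le c\le qH/2$. Let $A_0$ be the sure event and
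$$A_j:=\{\tau>t_j\}\cup\{Y_1(\tau)=f_m\},\qquad\alpha_j:=\PP(A_j)\qquad(1\le j\le k).$$
These events decrease with $j$, and $A_j$ is determined by $Y_1(1),\dots,Y_1(t_j)$. Since $t_{j+1}\ge2t_j$, we have $\sum_{j=1}^kt_j1_{\{\tau>t_j\}}\le2\tau$ and $\sum_{j=1}^kt_j\le H$. Hence
\begin{equation}\label{alpha}
\sum_{j=1}^kt_j\alpha_j\le2c+qH\le2qH .
\end{equation}
Moreover, by Markov's inequality,
\begin{equation}\label{half}
\PP(A_k,\ Y_1(H)=f_m)\ge\PP(Y_1(\tau)=f_m,\ \tau\le H)\ge q-\frac cH\ge\frac q2 .
\end{equation}

$\mathbf{2.}$ The entrants of round $j$ come from disjoint sets of replications, so their values at age $t_j$ are independent, with a common distribution function $F_j$. At the same age, the winner of a group has distribution function $F_j^+:=1-(1-F_j)^{b_j}$. Let $S_j$ be the event that replication $1$ enters round $j$. Define
$$u_1:=0,\qquad u_{j+1}:=\kappa\Big(\alpha_j+\frac{u_j}{b_j}\Big).$$
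We claim that, for $1\le j\le k+1$ and all $z$,
\begin{equation}\label{ind}
\PP(A_{j-1},\ S_j^c,\ Y_1(t_j)\le z)\le u_jF_j(z).
\end{equation}
For $j=1$ the event is empty. Assume (\ref{ind}) for some $j\le k$, and put $E:=A_j\cap S_{j+1}^c$.

Let $O$ be the least value at age $t_j$ among the entrants in positions $2,\dots,b_j$ of the first group of round $j$. It is independent of the pair $(Y_1,1_{S_j})$. If $S_j$ holds and $Y_1(t_j)\le y<O$, then replication $1$ wins its group. Therefore
\begin{align}
\PP(E,\ Y_1(t_j)\le y)
&\le\PP(A_j,\ O\le y)+\PP(A_{j-1},\ S_j^c,\ Y_1(t_j)\le y,\ O>y)\nonumber\\
&\le\alpha_jF_j^+(y)+u_jF_j(y)(1-F_j(y))^{b_j-1}\nonumber\\
&\le\Big(\alpha_j+\frac{u_j}{b_j}\Big)F_j^+(y).\label{sel}
\end{align}
The last line uses $bx(1-x)^{b-1}\le1-(1-x)^b$ for $x\in[0,1]$.

Now fix $z$. For $y$ in the support of $Y(t_j)$, let $\varphi(y)$ be the minimum of $\PP(Y(t_{j+1})\le z\mid h)$ over the histories $h$ of length $t_j$ with $y(h)\le y$. By (\ref{dec}), every history $h$ of that length satisfies
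\begin{equation}\label{env}
\varphi(y(h))\le\PP(Y(t_{j+1})\le z\mid h)\le\kappa\,\varphi(y(h)).
\end{equation}
The function $\varphi$ is nonnegative and nonincreasing on a finite set. It is thus a nonnegative combination of the indicators $1_{\{\cdot\le y\}}$, to each of which (\ref{sel}) applies. The event $E$ and the identities of the winners of round $j$ depend only on tie-breaks and on values at ages up to $t_j$. Using in turn the right side of (\ref{env}), then (\ref{sel}), then the left side of (\ref{env}), we get
$$\PP(E,\ Y_1(t_{j+1})\le z)\le\kappa\,\EE[1_E\,\varphi(Y_1(t_j))]\le u_{j+1}\int\varphi\,dF_j^+\le u_{j+1}F_{j+1}(z).$$
This proves (\ref{ind}).

$\mathbf{3.}$ Since $b_{j+1}\cdots b_k=H/(b_jt_j)$, the recursion and (\ref{alpha}) give
$$u_{k+1}=\sum_{j=1}^k\frac{\kappa^{k+1-j}\alpha_j}{b_{j+1}\cdots b_k}\le\frac BH\sum_{j=1}^kt_j\alpha_j\le2qB .$$
By symmetry, $\PP(S_{k+1},\ Y_1(H)=f_m)=\pi/N$, and $1/N=b_0/H\le qB/2$. Together with (\ref{half}), and with (\ref{ind}) for $j=k+1$ and $z=f_m$, this yields
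$$\frac q2\le\frac\pi N+u_{k+1}\pi\le\frac52\,qB\pi .$$
If $k=1$, the induction has a single step, which is needed only for $z=f_m$. Hence $\kappa_0$ suffices.
\end{proof}

We shall use that $R$ and $R_0$ are nondecreasing in both arguments, and that
\begin{equation}\label{scale}
R(\kappa,xL)\le xR(\kappa,L),\qquad R_0(\kappa_0,xL)\le xR_0(\kappa_0,L)\qquad(x\ge1).
\end{equation}

\begin{thm}\label{upper}
For any law with $L<\infty$, put
$$U:=960\,L\,\big(\log_2(4L)\big)^4\,\min\{R(\kappa,L),\,R_0(\kappa_0,L)\}.$$
The TP satisfies $\EE[T]\le U$, and $\PP(T>n)\le2e^{-n/U}$ for every $n\ge0$.
\end{thm}

\begin{proof}
Let $m:=\lfloor\log_2L\rfloor+2$ and $H:=2^m$, so that $2L<H\le4L$. Denote the minimum in the statement by $R_*$. We show that Lemma \ref{key} applies to some member of $\mathcal L_m$ with $B\le16R_*$.

First let $r:=\lfloor\log_2R(\kappa,H)\rfloor+1\ge1$. If $r\ge m$, the single tournament has $B\le2^r$. Suppose $r<m$. Since $2^r>R(\kappa,H)$, there is an integer $l$ with
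$$\frac m{l+1}+\frac l2\log_2\kappa<r,$$
and necessarily $l\ge1$. By (\ref{gamma}), $\log_2\kappa<\gamma(m,r)$. By (\ref{graded}), the graded tournament then has $B\le2^{r+1}$. In both cases $B\le4R(\kappa,H)\le16R(\kappa,L)$.

If $\kappa_0=\infty$, then $R_*=R(\kappa,L)$ and this is enough. Otherwise let $r:=\lceil(m+\log_2\kappa_0)/2\rceil$. Take the single tournament if $r\ge m$, and the two-stage tournament if $r<m$. As $\kappa_02^{m-r}\le2^r$, we obtain $B=\min\{H,2^r\}\le4R_0(\kappa_0,L)$.

Thus the blocks of order $m$ find $f_m$ independently, each with probability at least $\pi_0:=1/(80R_*)$. It follows that
$$\PP(T>n)\le(1-\pi_0)^{\lfloor n/d_m\rfloor}\le2e^{-\pi_0n/d_m}.$$
Summing the first bound over $n\ge0$ gives $\EE[T]\le d_m/\pi_0$. Finally, $2\le m\le\log_2(4L)$ and $d_m\le12m^4L$, so $d_m/\pi_0\le U$.
\end{proof}

\begin{oss}
The theorem applies simultaneously to every target value $z$, with $L$ and $\kappa_0$ defined for that target. Indeed, the process $\max\{Y,z\}$ has deception at most $\kappa$, and the TP acts on it as it does on $Y$ until the target is reached.
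\end{oss}

\begin{oss}
Whatever the deception, the TP loses little against a fixed restart time $t$. Let $p(t):=\PP(Y(t)>f_m)$, and let $m\ge1$ be the least integer with $2^m\ge t$. The single tournaments alone give $\PP(T>n)\le p(t)^{\lfloor n/d_m\rfloor}$, where $d_m=O(t\log^4(2t))$.
\end{oss}

\section{TP optimality}

We now construct laws on which the accumulation of factors $\kappa$ in Lemma \ref{key} cannot be avoided. There are genuine replications and decoys. An informed procedure distinguishes them after one iteration, but they look alike to a procedure that does not know the law. At each stage, a decoy is less likely than a genuine replication to keep the lead. A replication that falls behind has a small chance to come back. This chance is large enough to bound the deception over any number of stages, and too small to be worth waiting for.

Fix a finite $K\ge1$ and integers $b_0,\dots,b_k\ge2$, and define $t_j$ and $H$ as before. \emph{Stage} $0$ consists of the ages $1\le t<t_1$, stage $j$ of the ages $t_j\le t<t_{j+1}$ for $1\le j\le k$, and stage $k+1$ of the ages $t\ge H$. Put
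$$p_j:=\frac1{b_j}\quad(1\le j\le k),\qquad p_{k+1}:=\frac12,\qquad\varepsilon_j:=\frac{2p_{j-1}p_j}K\quad(2\le j\le k+1).$$
Note that $\varepsilon_j\le p_j/K\le p_j\le1/2$.

Let $M$ be a multiple of $b_0$, and let $\Gamma\subset\{1,\dots,M\}$ have $M/b_0$ elements. Each replication draws a uniform \emph{label} $\xi\in\{1,\dots,M\}$. During each stage it is in one of the states $\sG$ (genuine), $\sD$ (decoy) or $\sW$ (waiting); in the first two it is \emph{leading}. In stage $0$ its state is $\sG$ if $\xi\in\Gamma$, and $\sD$ otherwise. At age $t_j$ it draws an independent uniform variable $\eta_j\in[0,1]$ and moves as follows:
$$\sG\to\sG\ \text{ if }\eta_j\le p_j,\qquad
\sD\to\sD\ \text{ if }\eta_j\le p_j/K,\qquad
\sW\to\sD\ \text{ if }\eta_j\le\varepsilon_j .$$
In all other cases the new state is $\sW$. The values are
$$Y(t):=\begin{cases}
2k+1+\xi&\text{in stage }0,\\
2(k+1-j)&\text{if leading in stage }j\ge1,\\
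2(k+1-j)+1&\text{if waiting in stage }j\ge1.
\end{cases}$$
The process is nonincreasing, and $f_m=0$ is reached exactly by the replications that lead in stage $k+1$. We denote its law by $\PP_\Gamma$.

\begin{lemma}\label{class}
Every law $\PP_\Gamma$ has $L\le2(k+2)H$ and $\kappa\le K$.
\end{lemma}

\begin{proof}
For a given $\Gamma$, the history determines the state: it is $\sG$ exactly when $\xi\in\Gamma$ and the replication has never waited.

$\mathbf{1.}$ Stop a replication as soon as it is seen not to be in $\sG$, and at age $H$ at the latest. For $0\le j\le k$, it is in $\sG$ during stage $j$ with probability $1/t_{j+1}$. The expected number of steps is therefore at most $1+\sum_{j=0}^kt_{j+1}/t_{j+1}=k+2$, and the success probability is $1/(2H)$. Repeating this rule gives the bound on $L$.

$\mathbf{2.}$ In (\ref{dec}), let $s$ be in stage $i$ and $t$ in stage $j$. If $i=j$, then $Y(t)=Y(s)$ and (\ref{dec}) holds with factor $1$. If $i<j$, the event $\{Y(t)\le z\}$ is empty, or sure, or says that the replication leads in stage $j$. Let $x_\sG,x_\sD,x_\sW$ be the probabilities of the latter event, given the state in stage $i$; the last one is not needed for $i=0$.

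When driven by the same variables $\eta_l$, the transitions preserve the order $\sW<\sD<\sG$. Hence $x_\sW\le x_\sD\le x_\sG$. If $h$ is waiting and $y(h)\le y(h')$, then $h'$ is waiting too. It remains only to prove $x_\sG\le Kx_\sD$.

For $d:=j-i=1$ this is an equality. Let $d\ge2$, and drive the chains started from $\sG$ and from $\sD$ by the same variables. If the first leaves $\sG$, both move to $\sW$ and coincide from then on. So the first leads in stage $j$ and the second does not only if the first stays in $\sG$ throughout, while the second does not stay in $\sD$ throughout. Therefore
$$x_\sG-x_\sD\le(1-K^{-d})\prod_{l=i+1}^jp_l
\le d\,2^{2-d}\Big(1-\frac1K\Big)p_{j-1}p_j\le(K-1)\varepsilon_j,$$
because $d\,2^{2-d}\le2$. From any state in stage $j-1$, the probability of leading in stage $j$ is at least $\varepsilon_j$. Hence $\varepsilon_j\le x_\sD$, and the claim follows.
\end{proof}

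\begin{lemma}\label{hard}
Let
$$\rho:=\min\{b_0,\ K^{k+1},\ K^kb_1,\ \dots,\ Kb_k\},$$
with $\rho=\min\{b_0,K\}$ if $k=0$. For every $n$ and every procedure, there are $M$ and $\Gamma$ such that
$$\PP_\Gamma(T>n)\ge\frac12\exp\Big(-\frac{3n}{\rho H}\Big).$$
\end{lemma}

\begin{proof}
We first work in an \emph{ideal model}, in which each replication starts in $\sG$ with probability $1/b_0$ and in $\sD$ otherwise, independently of its label and of the other replications. By conditioning on the seed, we may take the procedure deterministic in points 1 and 2. We let it make $n$ steps even if it finds $0$ earlier.

$\mathbf{1.}$ For $0\le j\le k$, call a step an \emph{attempt of order $j$} if it brings a replication to age $t_{j+1}$, and either $j=0$ or that replication was waiting in stage $j$. The attempt is \emph{lucky} if the trajectory of the replication leads in all the stages $j+1,\dots,k+1$, whether or not the procedure continues it. If $T\le n$, one of the first $n$ steps is a lucky attempt: take for $j$ the last stage in which the successful replication waited, or $0$ if it never did.

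Let $w_j$ be the probability that an attempt of order $j$ is lucky, given the values of its replication before age $t_{j+1}$. In stage $0$ these values reveal only the label. Since $p_j\cdots p_{k+1}=t_j/(2H)$, we have
$$w_0\le\Big(\frac1{b_0}+\frac1{K^{k+1}}\Big)\frac{t_1}{2H},\qquad
w_j=\varepsilon_{j+1}\prod_{l=j+2}^{k+1}\frac{p_l}K=\frac{t_{j+1}}{K^{k+1-j}b_jH}\quad(j\ge1).$$
The last transition has probability at most $1/2$ of ending in the lead. Thus
\begin{equation}\label{w}
w_j\le\min\Big\{\frac12,\ \frac{t_{j+1}}{\rho H}\Big\}\qquad(0\le j\le k).
\end{equation}
For a replication of age $t$, the numbers $t_{j+1}\le t$ add up to at most $2t$. Hence the probabilities $w_j$ of all the attempts made in $n$ steps add up to at most $2n/(\rho H)$.

$\mathbf{2.}$ Consider a record which contains, after each step, the observed values and also tells which of the attempts made so far are lucky. Each possible record is an intersection of events concerning one replication each. Suppose that the next step is an attempt of order $j$ on replication $i$. The event concerning $i$ then only prescribes its values before age $t_{j+1}$. Indeed, for $j=0$ it has had no earlier attempt, and for $j\ge1$ its waiting in stage $j$ already implies that the earlier ones are unlucky. By independence, the attempt is lucky with probability $w_j$ given the record.

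Start from $Z_0=1$. At an attempt of order $j$ multiply by $1_{\{\text{unlucky}\}}/(1-w_j)$, and at the other steps multiply by $1$. We obtain a martingale $Z_s$ of mean one. Since $1-w\ge4^{-w}$ on $[0,1/2]$, point 1 gives
$$Z_n\le4^{2n/(\rho H)}\,1_{\{T>n\}}.$$
Taking expectations, $\PP(T>n)\ge e^{-3n/(\rho H)}$ in the ideal model.

$\mathbf{3.}$ Number the replications in the order in which they are started, so that only the first $n$ matter. Choose $\Gamma$ uniformly among the sets of size $M/b_0$. With probability at least $1-n^2/M$ the $n$ labels are distinct. Given distinct labels, the initial states are $n$ draws without replacement from an urn of $M$ balls, a fraction $1/b_0$ of which are marked $\sG$. So, as $M\to\infty$, the total variation distance between this model and the ideal one, restricted to $n$ replications, tends to zero. For $M$ large, the average of $\PP_\Gamma(T>n)$ over $\Gamma$ is at least $\frac12e^{-3n/(\rho H)}$, and some $\Gamma$ attains this value or more.
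\end{proof}

\begin{thm}\label{lower}
Let $K\in[1,\infty]$, $\ell\ge8$ and $\Lambda:=\log_2(4\ell)$, and let $n\ge0$ be an integer. Consider any procedure, which may depend on $K$, $\ell$ and $n$.
\begin{enumerate}
\item There is a law with $f_m=0$, $\kappa\le K$ and $L\le\ell$ for which
$$\PP(T>n)\ge\frac12\exp\Big(-\frac{96\,\Lambda^2\,n}{\ell\,R(K,\ell)}\Big).$$
\item The same holds with $\kappa_0$ and $R_0$ in place of $\kappa$ and $R$.
\end{enumerate}
\end{thm}

\begin{proof}
For $K\ge\ell$ we have $R(K,\ell)=R_0(K,\ell)=\ell$, so we may assume $K\le\ell$. Let $m\ge1$ be the largest integer with $(m+1)2^{m+1}\le\ell$, and put $H:=2^m$ and $g:=\log_2K$. Then $\ell/(4\Lambda)\le H\le\ell$. Any factorization $H=b_0\cdots b_k$ into integers $b_j\ge2$ has $k+1\le m$, and therefore $2(k+2)H\le\ell$.

$\mathbf{1.}$ We find a factorization with $\rho\ge R(K,H)/2$. Let $r:=\log_2R(K,H)$. If $r<1$, take $k=0$ and use $\rho\ge1$. If $r\ge1$, then $g>0$, since $R(1,H)=1$. Let $k\ge0$ be the largest integer with $r-kg\ge1$, and put
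$$a_i:=\lfloor r-ig\rfloor\ge1\quad(1\le i\le k),\qquad a_0:=m-\sum_{i=1}^ka_i .$$
By (\ref{defR}), $r\le m/(k+1)+kg/2$. This says that $\sum_{i=0}^k(r-ig)\le m$, so $a_0\ge r$. Take $b_0:=2^{a_0}$ and $b_j:=2^{a_{k+1-j}}$ for $1\le j\le k$. Then $b_0\ge2^r$ and $K^{k+1-j}b_j\ge2^{r-1}$. Also $K^{k+1}>2^{r-1}$, by the choice of $k$. Hence $\rho\ge2^{r-1}$, as required.

By (\ref{scale}),
\begin{equation}\label{last}
\rho H\ge\frac{H^2}{2\ell}R(K,\ell)\ge\frac{\ell\,R(K,\ell)}{32\Lambda^2},
\end{equation}
and Lemmas \ref{class} and \ref{hard} give the result.

$\mathbf{2.}$ Since (\ref{scale}) holds for $R_0$ too, it is enough to obtain the conclusion of Lemma \ref{hard} with $\rho\ge R_0(K,H)/2$, for laws with $\kappa_0\le K$ and $L\le\ell$. If $K>H/4$, the previous construction with $k=0$ does this, because $\rho=\min\{H,K\}$.

Let $K\le H/4$. Take $k=1$, $b_1:=2^{\lfloor(m-g)/2\rfloor}$ and $b_0:=H/b_1$. Both are at least $2$, and
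$$\rho:=\min\{b_0,Kb_1\}\ge\tfrac12\sqrt{KH}.$$
Keep the labels, the initial states and the values of stage $0$, and change the transitions. At age $t_1$, a genuine replication takes the value $1$ (leading) with probability $1/b_1$, and otherwise the value $3$, which it keeps forever. A decoy always takes the value $2$ (waiting). At age $H$, the value $1$ becomes $0$ with probability $1/2$, and the value $2$ becomes $0$ with probability $1/(2Kb_1)$. The value $0$ counts as leading, and no other changes occur.

In stage $0$, the conditional probabilities of reaching $0$ are $1/(2b_1)$ and $1/(2Kb_1)$. In the later stages they are nonincreasing functions of the current value. Hence $\kappa_0\le K$. Point 1 of the proof of Lemma \ref{class} gives $L\le6H\le\ell$.

Define attempts as in Lemma \ref{hard}. Every success again comes from a lucky attempt, and now $w_0=1/(2H)$ and $w_1=1/(2Kb_1)$. These satisfy (\ref{w}) with the present $\rho$. The rest of that proof applies unchanged, and we conclude as in (\ref{last}).
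\end{proof}

We can now state the minimax result. Let $V(K,\ell)$ be the infimum, over all procedures, of the supremum of $\EE[T]$ over the laws with $\kappa\le K$ and $L\le\ell$. Define $V_0(K,\ell)$ likewise, with the constraint $\kappa_0\le K$.

\begin{thm}\label{minimax}
For all $K\in[1,\infty]$ and $\ell\ge8$, with $\Lambda=\log_2(4\ell)$,
$$\frac{\ell\,R(K,\ell)}{600\,\Lambda^2}\le V(K,\ell)\le960\,\Lambda^4\,\ell\,R(K,\ell).$$
The same holds for $V_0$ and $R_0$. The TP attains all these upper bounds. In particular, for fixed finite $K$ and $\ell\to\infty$,
$$V(K,\ell)=\ell\,\exp\Big(\sqrt{2\ln K\,\ln\ell}+O(\ln\ln\ell)\Big),\qquad V_0(K,\ell)=\ell^{3/2+o(1)}.$$
\end{thm}

\begin{proof}
The upper bounds follow from Theorem \ref{upper} and the monotonicity of $R$ and $R_0$. For the lower bound on $V$, let $x:=\ell R(K,\ell)/(96\Lambda^2)$ and apply Theorem \ref{lower} with $n=\lfloor x\rfloor$. Then $\EE[T]\ge(n+1)\PP(T>n)\ge x/(2e)$, and $192e<600$. The proof for $V_0$ is identical.

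It remains to estimate $R$. We have $R(1,\ell)=1$. For $1<K<\infty$,
$$\ln R(K,\ell)=\min_{k\ge0}\Big(\frac{\ln\ell}{k+1}+\frac{k+1}2\ln K\Big)-\frac12\ln K .$$
By the inequality of the arithmetic and geometric means, this is at least $\sqrt{2\ln K\ln\ell}-\frac12\ln K$. The choice $k+1=\lceil\sqrt{2\ln\ell/\ln K}\,\rceil$ shows that it is at most $\sqrt{2\ln K\ln\ell}$.
\end{proof}

\section{Examples}

We first compare the TP with earlier schemes on a simple law. Let $H=2^m$. A replication starts with value $m$ and takes independent tests at the ages $2,4,\dots,2^m$, each passed with probability $1/2$. A passed test lowers the value by one. After the first failed test the value no longer changes. Here $f_m=0$ and $\kappa=1$. Restarting at the first failure costs $m+1$ steps per replication on average and succeeds with probability $1/H$, so $H\le L\le(m+1)H$. By Theorem \ref{upper}, the TP has $\EE[T]=O(H\log^5H)$.

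Within $n$ steps, at most $n/H$ replications reach age $H$. For restart times prescribed in advance, such as those of \cite{LSZ}, these replications are chosen independently of their values. Hence $\PP(T\le n)\le n/H^2$. The RP of \cite{PS} obeys the same bound, however it chooses between adding and extending. Indeed, it never lets a replication become older than one with a smaller index, so only the first $\lfloor n/H\rfloor$ replications can reach age $H$.

Consider next a bet-and-run scheme that runs $N$ replications until age $s<H$ and then continues $N'$ of them until age $H$. Its cost $n$ is at least $\max\{Ns,N'H\}$. Given its history at age $s$, a replication succeeds with probability at most $s/H$. The scheme therefore succeeds with probability at most
$$\min\{N,\,N's\}/H\le\sqrt{NN's}/H\le n/H^{3/2}.$$
Thus, for a constant success probability on this law, prescribed restarts and the RP need $\Omega(H^2)$ steps and one selection needs $\Omega(H^{3/2})$, whereas the TP is almost linear.

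Table \ref{tab} shows how the guarantee of Theorem \ref{minimax} changes when the deception grows as a power of $\ell$. For $K=\ell^\delta$ the exponent is $1+\inf_k\{1/(k+1)+k\delta/2\}$. It is piecewise linear in $\delta>0$, and it is below $2$ exactly when $\delta<1$.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Range of $\delta$}&\textbf{Minimizing $k$}&\textbf{Exponent of $V(\ell^\delta,\ell)$}\\
\hline
$\delta\ge1$&$0$&$2$\\
$1/3\le\delta\le1$&$1$&$3/2+\delta/2$\\
$1/6\le\delta\le1/3$&$2$&$4/3+\delta$\\
$1/10\le\delta\le1/6$&$3$&$5/4+3\delta/2$\\
$\delta\to0$&$\sqrt{2/\delta}+O(1)$&$1+\sqrt{2\delta}+O(\delta)$\\
\hline
\end{tabular}
\vspace{.2cm}
\caption{Exponent of the minimax expected time for deception at most $\ell^\delta$.}
\label{tab}
\end{table}

\section{Conclusions}

We have compared procedures that do not know the law of a MHA with the best procedure that does, in a model of independent replications observed through their best-so-far values. Up to logarithmic factors, the worst-case loss is $R(\kappa,L)$, both for the expected time and for the exponent of the failure probability. It results from a balance between two costs. Each selection may lose a factor $\kappa$, while postponing a selection may lose the factor by which the age has grown. The TP reaches this balance without knowing $\kappa$, $L$ or $f_m$.

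The results have limits. The deception is a supremum over all histories, including rare ones, and we have not estimated it for any MHA used in practice. The lower bound is a worst-case statement, and its laws use many distinct fitness values. A factor of order $\log^6L$ separates the two bounds. Finally, we do not know whether successive halving with a constant elimination rate attains the same guarantee as the TP.

\end{document}
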